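# Solving perturbed programs with probabilistic constraints in polynomial time: a dimension-free Hölder error bound and its limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** A convex program with a joint probabilistic constraint, random right-hand side and $r$-concave distribution function is known only through a finitely supported measure at Kolmogorov distance at most $\varepsilon$. Nothing else is assumed about this measure. For probability levels $p\ge 1/2$, small $\varepsilon$ and under a Slater condition with a margin, we construct a feasible point of the original program with relative error $O(\sqrt\varepsilon+\varepsilon/(1-p))$ in the objective. The method uses polynomially many minimum cuts and deterministic convex programs. The constant depends on $r$ and on the margin, but on no dimension. Global minimizers of the perturbed program, which are NP-hard to find in general, attain a Lipschitz rate. Under the sparse LPN hypothesis, no polynomial-time method attains a dimension-free rate above $4/5$ for all log-concave distribution functions. Unconditionally, the rate $1/2$ cannot be improved by methods that use polynomially many function values and must work for every monotone supermodular perturbation.

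**Key words.** probabilistic constraints – Hölder stability – Kolmogorov distance – minimum cuts – computational complexity

*Mathematics Subject Classification:* 90C15, 90C31, 90C60

## 1. Introduction

This paper is concerned with the program

$$(P)\qquad \min\{g(x)\mid x\in X,\ F_\mu(h(x))\ge p\}.$$

Here $F_\mu(y)=\mathbb P(\xi\le y)$ is the distribution function of a random vector $\xi$ with law $\mu$ on $\mathbb R^s$. The other data are $X\subseteq\mathbb R^m$, $g:\mathbb R^m\to\mathbb R$ and $h:\mathbb R^m\to\mathbb R^s$. We write $\varphi(\mu)$ for the optimal value and $\Psi(\mu)$ for the solution set. Our standing assumptions are:

> **(CA)** $X$ is compact and convex, $g$ is convex, the components of $h$ are concave, $p\in[1/2,1)$, and $F_\mu^r$ is convex for some $r<0$.

The last condition holds for all $r$-concave measures, in particular for all log-concave ones [21]. It makes $(P)$ a convex program.

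In practice $\mu$ is replaced by a measure $\nu$ with finitely many atoms. These may be observations, possibly dependent or corrupted, or the result of scenario generation or reduction. Let $(P_\nu)$ be the resulting program, and measure the perturbation by

$$d_K(\mu,\nu)=\sup_y|F_\mu(y)-F_\nu(y)|.$$

Continuing [24], Henrion and Römisch [12] showed that no structure at all has to be required of $\nu$. Under a Slater condition the optimal value of $(P_\nu)$ is Lipschitz stable with respect to $d_K$, and under further conditions its solution set is Hölder stable.

These statements concern global minimizers of $(P_\nu)$, and finding them is NP-hard even for linear data [16]. This raises the question whether closeness to a convex model, which makes the solutions of $(P_\nu)$ good, also makes good solutions computable. For fixed $s$ one may enumerate the grid spanned by the atoms. The issue is therefore whether the admissible size of the perturbation has to shrink as the dimension grows.

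To our knowledge, the available methods do not settle this. Kannan, Mount and Tayur [13] treat log-concave models by a random walk that uses a membership oracle for the true feasible set. One may regard $F_\nu$ as an inexact oracle for $F_\mu$. Belloni, Liang, Narayanan and Rakhlin [4] minimize a function that is $\varepsilon$-close to a convex one with an error of order $\varepsilon$ times the dimension, and for general oracles a polynomial dependence on the dimension is unavoidable [23, 25]. Convex approximations [17] and bicriteria algorithms [28] are efficient, but their guarantees do not become exact as $d_K(\mu,\nu)\to0$. Integer programming methods [14, 19] and local methods [15] are not guaranteed to reach a nearly optimal point in polynomial time.

Section 2 gives a positive answer. Suppose that $d_K(\mu,\nu)\le\varepsilon$ with $\varepsilon$ small and known, and that $(P)$ has a Slater point with a margin. Then a feasible point of $(P)$ with relative error $O(\sqrt\varepsilon+\varepsilon/(1-p))$ can be computed from $\nu$, in polynomial time if the data are linear. The constant is independent of $m$, of $s$ and of the number of atoms. Neither smoothness nor strong convexity is needed. The guarantee is of the kind sought in algorithmic robust statistics [9], but it covers the Kolmogorov ball, which is much larger than the total variation ball.

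Section 3 shows that the loss of the Lipschitz rate is not a defect of the method. Under a standard hypothesis of average-case complexity, every polynomial-time method suffers such a loss on the class (CA). Section 4 discusses special models, and the main proofs are collected in Section 5.

Several ingredients are classical. Maximizing $F_\nu$ minus a separable function is a closure problem [20, 22], and more generally a submodular minimization problem [2]. Lemma 8 is a lattice argument in the manner of Topkis [27]. We pass from linear to general objectives by generating points of a level set, as in [7], and by an ellipsoid argument as in [18]. The new step is to use these tools to pass from $F_\nu$, which is supermodular but not nearly concave, to $-F_\nu^r$, which is nearly concave but not supermodular, at a cost independent of the dimension.

Vector inequalities and the operations $\wedge,\vee$ (minimum and maximum) are componentwise, and $\mathbf 1=(1,\dots,1)$.

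## 2. Hölder Stability in Polynomial Time

Fix $\ell\in\mathbb R^s$ with $h(x^*)\ge\ell$ for some $x^*\in\Psi(\mu)$. If $\xi\ge0$, one may take $\ell=0$. If $d_K(\mu,\nu)\le\varepsilon$, any vector below the smallest $(p-\varepsilon)$-quantiles of the marginals of $\nu$ will do. We use the following Slater condition with margin $\gamma\in(0,1]$:

> **(SM)** There are $\hat x\in X$ and $\hat y>\ell$ with $h(\hat x)-\ell\ge(1+\gamma)(\hat y-\ell)$ and $F_\mu(\hat y)\ge p+\gamma(1-p)$.

An ordinary Slater point $\hat x$ satisfies (SM) for some $\gamma$ whenever $h(\hat x)>\ell$ and $F_\mu$ is continuous at $h(\hat x)$. We say that $x$ has *relative error* at most $t$ if $x$ is feasible for the original program $(P)$ and

$$g(x)-\varphi(\mu)\le t\,\bigl(g(\hat x)-\varphi(\mu)\bigr).$$

For comparison, we first record a version of the Lipschitz estimate in [12, Th. 1] in this notation.

**Proposition 1.** *Assume (CA), (SM) and $d_K(\mu,\nu)\le\varepsilon$. There is $C=C(r)$ such that every global minimizer of $(P_\nu)$ at the level $p+\varepsilon$ has relative error at most $\frac C\gamma\frac{\varepsilon}{1-p}$, provided this number is at most $1$.*

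From now on $\nu$ has atoms $\xi^1,\dots,\xi^N$ with arbitrary probabilities. Let $D\ge2$ be an upper bound for $\|\xi^j-\ell\|_\infty$, for $\|h(x)-\ell\|_\infty$ on $X$, and for the numbers $1/(\hat y_i-\ell_i)$. It affects only the running time. The deterministic data are accessed through the convex programs

$$\min\{g(x)\mid x\in X,\ \langle w,h(x)\rangle\ge c\}\qquad(w>0,\ c\in\mathbb R).\tag{1}$$

The following theorem is our main result.

**Theorem 2.** *For every $r<0$ there are a constant $C$ and a deterministic algorithm with the following property. Assume (CA), (SM), $d_K(\mu,\nu)\le\varepsilon$ and*

$$0<t:=\frac C\gamma\left(\frac{\varepsilon}{1-p}+\sqrt\varepsilon\right)\le1.\tag{2}$$

*Given $\nu,p,\varepsilon,\ell$ and $D$, the algorithm returns a feasible point of $(P)$ with relative error at most $t$.*

*It performs $O(s^2\log(sD/\varepsilon))$ rounds. Apart from linear programs that determine convex weights, each round consists of one program (1) and $O(\varepsilon^{-2}\log(s/\varepsilon))$ minimum cuts in networks with $O(Ns)$ nodes and arcs. If $g$ and $h$ are affine, $X$ is a polytope and the data are rational, the running time is polynomial in the input length and $1/\varepsilon$.*

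The first term in (2) is the one in Proposition 1, and the second is the price of efficiency. For $\varepsilon\ge(1-p)^2$ the two bounds agree up to a constant. Since the output is feasible, any growth condition for $(P)$, such as [12, Th. 6], turns (2) into an estimate of the distance to $\Psi(\mu)$. The constants in our proofs are large, and we have not tried to optimize them.

Theorem 2 rests on a result for linear objectives, which needs no Slater condition.

**Theorem 3.** *For every $r<0$ there are a constant $C_1$ and a deterministic algorithm with the following property. Let $F_\mu^r$ be convex, $p\in[1/2,1)$, $\ell\in\mathbb R^s$, $w>0$ and $\eta\in(0,1]$. Let $\varepsilon>0$ satisfy $d_K(\mu,\nu)\le\varepsilon\le(\eta/C_1)^2$. Given $\nu,p,\ell,w,\eta$ and $\varepsilon$, the algorithm returns $y$ with $\ell\le y\le\ell\vee\xi^1\vee\dots\vee\xi^N$ and*

$$\langle w,y-\ell\rangle\le(1+\eta)\min\{\langle w,z-\ell\rangle\mid z\ge\ell,\ F_\mu(z)\ge p\},$$

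$$F_\mu(y)\ge p-C_1\Bigl(1+\frac{1-p}{\eta}\Bigr)\varepsilon .$$

*It uses $O(\eta^{-2}\varepsilon^{-1}\log(s/\varepsilon))$ minimum cuts. For rational data its running time is polynomial in the input length and $1/\varepsilon$.*

Thus, for a fixed cost tolerance $\eta$, the loss in probability is Lipschitz in $\varepsilon$ with a dimension-free constant.

The proof has three steps. One minimum cut yields a box that contains a point almost as good as the unknown solution. The side lengths of this box define a separable quadratic function that absorbs the curvature of the transformation from $-F_\nu^r$ to $F_\nu$, so that an ascent step for the Lagrangian is again a minimum cut. Finally, the convexity of $F_\mu^r$ shows that the ascent can stall only at a nearly optimal value.

## 3. Obstructions to Lipschitz Stability

Write $\bar x=s^{-1}\sum_i x_i$ and consider the test programs

$$(T)\qquad\min\{\bar x\mid x\in[0,2]^s,\ F_\mu(x)\ge p\},$$

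where $p\in[1/2,2/3]$, $\mu$ is carried by $[0,1]^s$, and $F_\mu$ is log-concave. They satisfy (CA), and (SM) holds with $\ell=0$, $\gamma=1$, $\hat y=\mathbf 1$ and $\hat x=2\cdot\mathbf 1$. The *error* of $x$ is $\bar x-\varphi(\mu)$ if $x$ is feasible, and $+\infty$ otherwise. Proposition 1 gives error $O(\varepsilon)$ and Theorem 2 gives error $O(\sqrt\varepsilon)$, both with absolute constants.

For a prime $R$, a *random sparse equation* over $\mathbb F_R$ has the form

$$\lambda_1z_{v_1}+\lambda_2z_{v_2}+\lambda_3z_{v_3}=c,$$

with uniformly chosen distinct indices $v_j\le n$ and independent uniform nonzero coefficients. In the *null case*, $c$ is uniform. In the *planted case*, a uniform secret $z\in\mathbb F_R^n$ is drawn once. Then, independently for each equation, $c$ is the correct value with probability $1/2$ and uniform otherwise.

> **(SLPN)** For no fixed prime $R$ is there a randomized polynomial-time algorithm which, given $O(n)$ random sparse equations, recognizes each of the two cases with probability at least $0.6$ for all large $n$.

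This is the sparse learning parity with noise hypothesis. It goes back to Feige [10] and Alekhnovich [1] for $R=2$ and is used over general fields in [6]. Known polynomial-time algorithms need about $n^{3/2}$ equations; see [3] for evidence and references.

**Theorem 4.** *Assume (SLPN). There is $c>0$ such that the following holds for every sufficiently small fixed $\varepsilon>0$. No randomized polynomial-time algorithm with input $(\nu,p)$ achieves, for all programs $(T)$ and all finitely supported rational $\nu$ with $d_K(\mu,\nu)\le\varepsilon$, an error of at most*

$$c\,\bigl(\varepsilon/\log(1/\varepsilon)\bigr)^{4/5}$$

*with probability at least $2/3$.*

The proof is in the appendix. Under (SLPN), the best dimension-free rate of efficient methods therefore lies in $[1/2,4/5]$, while exhaustive search has rate $1$.

The error analysis behind Theorem 2 uses only that $F_\nu$ is close to $F_\mu$, nondecreasing and supermodular. The last property means

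$$F_\nu(y)+F_\nu(z)\le F_\nu(y\wedge z)+F_\nu(y\vee z).\tag{3}$$

It holds for Dirac measures and hence for all measures. The next result is unconditional. It shows that (3) cannot be dropped, and that these properties together with function values give no better rate than $1/2$. Its proof uses a hidden direction, as in [25, 26].

**Theorem 5.** *Let $s$ be even, $0<\varepsilon\le1/36$ and $p=e^{-1/2}$. Consider a randomized method for $(T)$ that learns about $\mu$ only by evaluating, at most $Q$ times, a nondecreasing function $G$ with $\sup|G-F_\mu|\le\varepsilon$.*

1. *If $8(Q+1)\le\exp(s\varepsilon^2/4)$, there are $\mu$ and $G$ for which its error is at least $1/8$ with probability at least $3/4$.*
2. *If $8(Q+1)\le\exp(s\varepsilon/4)$, there are $\mu$ and a supermodular $G$ for which its error is at least $\sqrt\varepsilon/8$ with probability at least $3/4$.*

*Proof.* Put $(t,\zeta)=(1/2,\varepsilon/2)$ in case 1 and $t=\zeta=\sqrt\varepsilon/2$ in case 2. Choose independent uniform signs $\sigma_{2i-1}$, and put $\sigma_{2i}=-\sigma_{2i-1}$ and $\rho(y)=s^{-1}\sum_i\sigma_iy_i$. Let $\vartheta$ be the odd function with $\vartheta'(u)=\min\{1,(|u|-\zeta)_+/(4\zeta)\}$. On $[0,1]^s$ define

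$$F_\mu(y)=\exp\bigl(\bar y-1+t\rho(y)\bigr),\qquad G(y)=\exp\bigl(\bar y-1+t\vartheta(\rho(y))\bigr).$$

Extend both functions to $\mathbb R^s_+$ through $y\mapsto y\wedge\mathbf 1$, and by zero elsewhere.

Then $F_\mu$ is the log-concave distribution function of a product measure. Both exponents are nonpositive and $|\vartheta(u)-u|\le3\zeta$, so $|G-F_\mu|\le3t\zeta\le\varepsilon$. On the cube, $s\,\partial_iG=G\,(1+t\sigma_i\vartheta')\ge0$ and, almost everywhere,

$$s^2\partial_i\partial_jG\ge G\,\bigl((1-t)^2-t/(4\zeta)\bigr).$$

Hence $G$ is nondecreasing, and in case 2 it is supermodular. Both properties survive the extension.

Run the method with $\vartheta$ replaced by $0$. Its queries and its output are then independent of the signs. By Hoeffding's inequality, each such point $y\ge0$ satisfies $|\rho(y\wedge\mathbf 1)|\le\zeta$ except with probability $2e^{-s\zeta^2}$. With probability at least $3/4$ all of them do, and then the run coincides with the run on $G$. In that event a feasible output has $\bar x\ge1/2-t\zeta\ge 1/2-t/12$.

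The point with components $1/(1+t)$ where $\sigma_i=1$, and $0$ elsewhere, is feasible. Hence $\varphi(\mu)\le1/2-t/3$, and the error is at least $t/4$. Averaging yields a fixed choice of signs. □

Two questions remain open. We do not know the exact rate in $[1/2,4/5]$. Moreover, the measures in both lower bounds have log-concave distribution functions but are not $r$-concave measures, so a better rate is not excluded for that smaller class.

## 4. Illustration of the Results

We first consider nonnegative demands. Let $\xi\ge0$ and $h(x)=Ax$. Suppose that some $x'$ satisfies $Ax'>0$, $F_\mu(Ax')\ge(1+p)/2$ and $2x'\in X$. Then (SM) holds with $\ell=0$ and $\gamma=1/2$, whatever the dimension and the dependence between the demands.

For normal distributions, the ordinary Slater condition gives (SM) at the cost of a logarithm.

**Corollary 6.** *Assume (CA), and let $\mu$ be normal with positive variances and an arbitrary, possibly singular, correlation matrix. If $F_\mu(h(\hat x))\ge p+\gamma_0$ for some $\hat x\in X$ and $\gamma_0>0$, then Theorem 2 applies with $\ell=\mathbb E\xi$ and $\gamma=c\gamma_0/\log(2s)$, where $c>0$ is an absolute constant.*

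*Proof.* Standardize the marginals. Since $p\ge1/2$, we have $h(x^*)\ge0$ and $y:=h(\hat x)>0$. Put $\hat y=y/(1+\gamma)$ and $L=2\sqrt{\log(2s)}$.

Lowering a component with $\hat y_i>L$ from $y_i$ to $\hat y_i$ costs probability at most $\gamma Le^{-L^2/2}\le\gamma L/s$. The other components move by at most $\gamma L$. Nazarov's inequality [5] states that $F_\mu(z+u\mathbf 1)-F_\mu(z)\le u(\sqrt{2\log s}+2)$ for $u\ge0$. Hence $F_\mu(\hat y)\ge p+\gamma_0-O(\gamma\log(2s))\ge p+\gamma$ if $c$ is small. □

Finally, we turn to imperfect data. Lower orthants form a Vapnik–Chervonenkis class of dimension $s$. The empirical measure $\nu_N$ of $N$ independent draws from any law $\mu'$ therefore satisfies, with an absolute constant $C$ (see [8]),

$$\mathbb P\bigl(d_K(\mu',\nu_N)>C\sqrt{(s+u)/N}\bigr)\le e^{-u}\qquad(u>0).\tag{4}$$

Suppose that the model is misspecified, with $d_K(\mu,\mu')\le\varepsilon_0$, and that an adversary replaces a fraction $\varepsilon_1$ of the draws. With probability at least $1-e^{-u}$, the resulting measure is within

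$$\varepsilon=\varepsilon_0+\varepsilon_1+C\sqrt{(s+u)/N}$$

of $\mu$. For fixed $r,p,\gamma$ and a fixed accuracy, Theorem 2 thus tolerates a fixed amount of misspecification and contamination in all dimensions.

## 5. Appendix

Put $F=F_\mu$, $G=F_\nu$, $\alpha=1-p$, $k=\lceil-r\rceil$, $M=k+1$ and $b=16^{k+1}$. Define the concave increasing function

$$\psi(t)=(1-t^{-k})/k\quad(0<t\le1),\qquad\psi(t)=t-1\quad(t\ge1),$$

with $\psi(0)=-\infty$. Then $\psi'\ge1$ everywhere and $\psi'\le b$ on $[1/16,\infty)$. Since $F^{-k}$ is convex, the function

$$f:=\psi\circ F-\psi(p)$$

is concave, and $f\le b\alpha$. The derivative of $\psi^{-1}$ is Lipschitz with constant $M$, so

$$\psi^{-1}(\psi(t)+u)\le t+t^{k+1}u+\tfrac M2u^2\qquad(0<t\le1,\ u\in\mathbb R).\tag{5}$$

For Theorem 3 we substitute $w_i(y_i-\ell_i)$ for $y_i$, which makes $w=\mathbf 1$ and $\ell=0$. Only values on $\mathbb R^s_+$ matter, so we replace the atoms by their positive parts. Write $|y|=\sum_iy_i$ and $\xi^{\max}=\xi^1\vee\dots\vee\xi^N$.

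**Lemma 7.** *Let $a\ge0$ and let $\pi_1,\dots,\pi_s$ be convex polynomials of degree at most two. A maximizer of $G(z)-\sum_i\pi_i(z_i)$ over $[0,a]$ is obtained from one minimum cut in a network with $O(Ns)$ nodes and arcs. Each of its components is $0$, $a_i$, a coordinate of an atom or the unconstrained minimizer of $\pi_i$.*

*Proof.* Discard the atoms outside $[0,a]$. The functions $\tilde\pi_i(t)=\min_{[t,a_i]}\pi_i$ are nondecreasing. The problem amounts to choosing a set $J$ of atoms that maximizes $\nu(J)-\sum_i\tilde\pi_i(\max_{j\in J}\xi_i^j)$, where $\max\emptyset=0$.

Give each atom a node weighted by its probability. For each $i$, let $t_1<t_2<\dots$ be the positive values of the $i$th coordinate, and put $t_0=0$. Give $t_l$ a node of weight $\tilde\pi_i(t_{l-1})-\tilde\pi_i(t_l)$, with an arc to the node of $t_{l-1}$ if $l>1$. Draw arcs from each atom to the nodes of its positive coordinates. We then need a node set of maximal weight with no leaving arc, and this is a minimum cut problem [20]. □

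**Lemma 8.** *Let $\lambda>0$ and let $Z$ maximize $G(z)-\lambda|z|$ over $[0,\xi^{\max}]$. Then, for all $y\ge0$,*

$$|Z|\le|y|+\frac{1-G(y)}\lambda,\qquad G(y\wedge Z)\ge G(y)-\lambda\bigl(|y|-|y\wedge Z|\bigr).$$

*Proof.* The point $Z$ is also a maximizer over $\mathbb R^s_+$. Comparison with $y$ gives the first inequality. By (3) and comparison with $y\vee Z$,

$$G(y)-G(y\wedge Z)\le G(y\vee Z)-G(Z)\le\lambda(|y\vee Z|-|Z|)=\lambda(|y|-|y\wedge Z|).\qquad\square$$

The next lemma describes the ascent step. For $\theta>0$, $a\ge0$, $\varrho\ge|a|$ and $y,z\in[0,a]$ put

$$\Delta_y(z)=G(z)-G(y)-G(y)^{k+1}\theta\,(|z|-|y|)-\frac M2\theta^2\varrho\sum_{a_i>0}\frac{(z_i-y_i)^2}{a_i}.$$

Let $y^+$ be the maximizer of $\Delta_y$ over $[0,a]$ given by Lemma 7. Note that $\Delta_y(y^+)\ge0$.

**Lemma 9.** *Let $G(y)\ge1/4$ and $\varepsilon\le1/16$.*

1. *We have $G(y^+)\ge1/8$ and*
$$\psi(G(y^+))-\theta|y^+|\ge\psi(G(y))-\theta|y|+\Delta_y(y^+).$$
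2. *If $\Delta_y(y^+)\le\varepsilon$, then for all $z\in[0,a]$ and $t\in(0,1]$,*
$$f(z)-\theta|z|\le f(y)-\theta|y|+\frac{3b\varepsilon}t+\frac{bM}2\,t\,\theta^2\varrho\,(|y|+|z|).$$

*Proof.* Ad 1.: Put $u=\theta(|y^+|-|y|)$. The Cauchy–Schwarz inequality gives

$$G(y^+)\ge\Delta_y(y^+)+G(y)+G(y)^{k+1}u+\tfrac M2u^2 .$$

Minimizing over $u$ shows that $G(y^+)\ge G(y)/2$. By (5), the right-hand side is also at least $\Delta_y(y^+)+\psi^{-1}(\psi(G(y))+u)$. Now apply $\psi$ and use $\psi'\ge1$.

Ad 2.: Put $z_t=y+t(z-y)$. Since $(z_i-y_i)^2/a_i\le y_i+z_i$, the inequality $\Delta_y(z_t)\le\varepsilon$ yields

$$F(z_t)-G(y)\le2\varepsilon+G(y)^{k+1}t\theta(|z|-|y|)+\tfrac M2t^2\theta^2\varrho(|y|+|z|).$$

Bound $\psi$ by its tangent at $G(y)$, which has slope $G(y)^{-k-1}\le b$, and use $\psi(G(y))\le\psi(F(y))+b\varepsilon$. This gives

$$f(z_t)-f(y)\le t\theta(|z|-|y|)+3b\varepsilon+\tfrac{bM}2t^2\theta^2\varrho(|y|+|z|).$$

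By concavity, the left-hand side is at least $t(f(z)-f(y))$. □

*Proof of Theorem 3.* Put

$$C_0=70b^3M,\qquad C_1=400bC_0,\qquad\sigma=\frac\eta{100b},\qquad\delta=C_0\varepsilon\Bigl(1+\frac\alpha\sigma\Bigr).$$

The hypothesis implies $\varepsilon\le\sigma^2/(2C_0)$, and hence $3b\varepsilon\le\delta\le\sigma$. The algorithm is as follows.

- **Step 0.** Compute $T_0=\min\{t\ge0\mid G(t\mathbf 1)\ge p-\varepsilon\}$. If $T_0=0$, return $0$. Otherwise put $y^0=T_0\mathbf 1\wedge\xi^{\max}$, $\theta_0=\varepsilon/(sT_0)$ and $j=1$.
- **Step 1.** Put $y'=y^{j-1}$. If $|y'|\le T_0$, or $G(y')<1/4$, or $\theta_{j-1}|y'|>1/\sigma$, go to Step 3. Otherwise put $\theta=\theta_j=(1+\sigma)\theta_{j-1}$ and $\lambda=\min\{\theta/b,\,1/(4|y'|)\}$. Compute $Z$ as in Lemma 8, put $a=Z\vee y'$, and let $\varrho$ be the power of two in $[|a|,2|a|)$.
- **Step 2.** Starting from $y=y'$, replace $y$ by $y^+$ as long as $G(y)\ge1/4$ and $\Delta_y(y^+)>\varepsilon$. Call the last point $y^j$, increase $j$ and return to Step 1.
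- **Step 3.** Among the convex combinations $\sum_jt_jy^j$ with $\sum_jt_j\psi(G(y^j))\ge\psi(p)-3\delta$, return one with the least sum of components.

If $T_0=0$, then $F(0)\ge p-2\varepsilon$ and the output is correct. Assume $T_0>0$. All iterates lie in $[0,\xi^{\max}]$ and satisfy $G\ge1/8$. At these points $\psi\circ F$ and $\psi\circ G$ differ by at most $b\varepsilon$.

*Running time.* Step 2 is entered only if $\theta_{j-1}T_0\le1/\sigma$, hence $O(\sigma^{-1}\log(s/\varepsilon))$ times. During Step 2 the nonpositive quantity $\psi(G(y))-\theta|y|$ starts above $-b-2/\sigma$. By Lemma 9 it grows by more than $\varepsilon$ with each replacement. This gives the stated number of cuts.

By Lemma 7, the components of $Z$ are $0$ or coordinates of atoms. A component of $y^+$ is of this kind, or equals $a_i$, or equals $y_i-G(y)^{k+1}a_i/(M\theta\varrho)$. Each replacement therefore multiplies a common denominator of the iterates by an integer of polynomial length, and all numbers keep polynomial length.

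*An invariant.* Let $y^*$ attain $T=\min\{|y|\mid y\ge0,\ F(y)\ge p\}$. Since $y^*\le T\mathbf 1$, we have $T\ge T_0$. Consider the inequality

$$f(y^j)\ge\theta_j\bigl((1-\sigma)|y^j|-(1+\sigma)T\bigr)-\delta.\tag{6}$$

It holds for $j=0$, because $f(y^0)\ge-2b\varepsilon$ and $\theta_0|y^0|\le\varepsilon$.

Suppose that $y'=y^{j-1}$ satisfies (6), $G(y')\ge1/4$ and $|y'|>(1+\eta)T$. Then the bracket in (6) is at least $\eta|y'|/4$, so $\theta_{j-1}|y'|\le4(b\alpha+\sigma)/\eta\le1/\sigma$. Hence the algorithm does not stop in Step 1.

Put $K=\theta T$ and $S=K+\alpha+\sigma$, where $\theta=\theta_j$. From (6) and $f\le b\alpha$ we get

$$\theta|y'|\le2bS.\tag{7}$$

Lemma 8 with $y=y^*$ gives $\theta|Z|\le K+(\alpha+\varepsilon)(b+4\theta|y'|)\le9bS$. Thus

$$\theta\varrho\le22bS.\tag{8}$$

Put $z=y^*\wedge Z\in[0,a]$ and $d=T-|z|$. Then $\lambda d\le1/4$, and Lemma 8 gives $F(z)\ge p-2\varepsilon-\lambda d\ge1/8$. Therefore $f(z)\ge-2b\varepsilon-\theta d$, that is,

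$$f(z)-\theta|z|\ge-K-2b\varepsilon.\tag{9}$$

*Case 1: $G(y^j)\ge1/4$.* Apply part 2 of Lemma 9 with $t=\sigma/(22b^2MS)\le1$. By (8), its last term is at most $\frac\sigma2(\theta|y^j|+K)$. Moreover,

$$3b\varepsilon/t+2b\varepsilon\le C_0\varepsilon S/\sigma\le\delta+\sigma K/2 .$$

Together with (9), this proves (6) for $y^j$.

*Case 2: $G(y^j)<1/4$.* Part 1 of Lemma 9, inequality (6) for $y'$, and (7) give

$$f(y^j)-\theta|y^j|\ge f(y')-\theta|y'|-2b\varepsilon\ge-K-4b\sigma S-2\delta.$$

On the other hand, $f(y^j)\le F(y^j)-p\le-3/16$. Since $S\le K+1$, $4b\sigma=0.04\eta$ and $2\delta\le0.02$, it follows that $K\ge1/9$. Hence $S\le10K$ and

$$f(y^j)\ge\theta_j\bigl(|y^j|-(1+0.4\eta)T\bigr)-2\delta.\tag{10}$$

As $f(y^j)<-2\delta$, this forces $|y^j|\le(1+\eta)T$.

*Conclusion.* By induction, the algorithm does not stop before it has produced a first point $y^J$ with $|y^J|\le(1+\eta)T$. If $J=0$, this point is admissible in Step 3. If $J\ge1$, then $y^{J-1}$ satisfies (6), and $y^J$ satisfies (6) or (10). Since $(1+\sigma)(1+0.4\eta)\le(1-\sigma)(1+\eta)$, both points satisfy

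$$f(y)\ge(1-\sigma)\theta_{J-1}\bigl(|y|-(1+\eta)T\bigr)-2\delta .$$

Their convex combination with sum of components $(1+\eta)T$ is therefore admissible in Step 3.

In either case the output $y$ has $|y|\le(1+\eta)T$. Concavity gives $f(y)\ge-3\delta-b\varepsilon\ge-4\delta$. Hence $F(y)\ge p-4\delta\ge p-C_1(1+\alpha/\eta)\varepsilon$. □

*Proof of Proposition 1.* The minimizers in question are feasible for $(P)$. Put $t=2b\varepsilon/(\gamma\alpha)$ and $x_t=(1-t)x^*+t\hat x$. Concavity and monotonicity give $f(h(x_t))\ge t\gamma\alpha=2b\varepsilon$, so $F(h(x_t))\ge p+2\varepsilon$. Thus $x_t$ is feasible for $(P_\nu)$ at the level $p+\varepsilon$, and the convexity of $g$ finishes the proof. □

*Proof of Theorem 2.* Translate so that $\ell=0$. Choose a rational $\eta\in[C_1\sqrt\varepsilon,2C_1\sqrt\varepsilon]$, and put $\delta=C_1(1+\alpha/\eta)\varepsilon$ and $\zeta=\eta/D$. Since $\delta\le C_1\varepsilon+\alpha\sqrt\varepsilon$, a suitable $C$ in (2) ensures

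$$t\gamma\ge2\eta,\qquad t\gamma\alpha\ge b\delta .$$

In particular $\eta\le1/2$ and $p+\delta<1$. For $w>0$ let $y(w)$ be the output of Theorem 3 at the level $p+\delta$. Then $F(y(w))\ge p$.

Put $x_t=(1-t)x^*+t\hat x$, $u=(t+\eta)/(1+\eta)\in[t,1]$ and $y_u=(1-u)h(x^*)+u\hat y\ge0$. Then $f(y_u)\ge t\gamma\alpha\ge b\delta$, so $F(y_u)\ge p+\delta$. Furthermore,

$$h(x_t)\ge(1-t)h(x^*)+t(1+\gamma)\hat y\ge(1+\eta)y_u+\zeta\mathbf 1 .$$

By Theorem 3, the point $x_t$ is thus feasible for (1) with $c=\langle w,y(w)+\zeta\mathbf 1\rangle$, for every $w>0$. Let $x(w)$ solve this program, and put $d(w)=h(x(w))-y(w)-\zeta\mathbf 1$. Then

$$g(x(w))\le g(x_t),\qquad\langle w,d(w)\rangle\ge0,\qquad\|d(w)\|_\infty\le3D.$$

Run the central-cut ellipsoid method [11, Ch. 3] from a ball containing $(0,1)^s$. At a centre outside this open cube, cut with a violated bound. At a centre $w$ inside it, keep the half-space $\{v\mid\langle v-w,d(w)\rangle\le0\}$. Put $\rho=\zeta/(6sD)$. After $O(s^2\log(sD/\varepsilon))$ steps the volume is below $\rho^s$. Let $w^1,w^2,\dots$ be the centres that lay inside the cube.

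Suppose that a probability vector $v$ satisfied $\langle v,d(w^j)\rangle<-\zeta$ for all $j$. Then no point of $v/2+(0,\rho)^s$ would have been cut off, contrary to the volume bound. By the minimax theorem there are convex weights $t_j$ with $\sum_jt_jd(w^j)\ge-\zeta\mathbf 1$, and a linear program finds them.

The point $x=\sum_jt_jx(w^j)\in X$ satisfies $h(x)\ge\sum_jt_jy(w^j)$. Since $\{F\ge p\}$ is convex, $x$ is feasible for $(P)$. Also $g(x)\le g(x_t)\le\varphi(\mu)+t(g(\hat x)-\varphi(\mu))$. For rational linear data, (1) is a linear program, and the centres are rounded to polynomial length as in [11]. □

We now construct the instances for Theorem 4. In the remainder, constants in $O(\cdot)$ and $\asymp$ are absolute. Let $\tau$ be the reciprocal of a large integer, and let $R$ be a prime to be fixed below.

Index the coordinates by $I=\{1,\dots,n\}\times\mathbb F_R$, so that $s=nR$. A secret $z$ defines the set $\Pi=\{(v,z_v)\mid v\le n\}$ and the numbers $\phi_i=R\,\mathbf 1_\Pi(i)-1$. Write $E$ for the average over $i\in I$, and $\|v\|^2=Ev_i^2$. For a function $\kappa$ of three variables, $E_{\Pi\Pi I}\kappa$ is the average of $\kappa(y_{i_1},y_{i_2},y_{i_3})$ over $\Pi\times\Pi\times I$, and similarly for other subscripts.

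Fix a smooth nondecreasing function $\Phi$ with $\Phi=0$ on $(-\infty,1]$ and $\Phi=1$ on $[2,\infty)$. Put

$$\kappa(u)=\int_0^\infty\prod_{j=1}^3\Phi\Bigl(\frac{u_j-t}\tau\Bigr)dt\qquad(u\in[0,1]^3).$$

Then $0\le\min u-\kappa(u)\le2\tau$, and $\kappa(u)=0$ if $\min u\le\tau$. Derivatives of order $d=1,2,3$ are $O(\tau^{1-d})$, and $\partial_{123}\kappa\ge0$. A derivative involving $\partial_j$ vanishes unless $u_3\ge\tau$ and $u_j\le u_3+\tau$, in which case $u_j+\tau\le3u_3$. Hence

$$|\nabla^2\kappa(u)[v,v]|=O(\tau^{-1})\Bigl(v_3^2+\sum_{j=1,2}\frac{u_3v_j^2}{u_j+\tau}\Bigr).\tag{11}$$

For $y\in[0,1]^s$ let $H(y)$ be the average of $\phi_{i_1}\phi_{i_2}\phi_{i_3}\kappa(y_{i_1},y_{i_2},y_{i_3})$ over $I^3$. Then $H(\mathbf 1)=0$ and

$$H=E_{\Pi\Pi\Pi}\kappa+U,\qquad U:=-3E_{\Pi\Pi I}\kappa+3E_{\Pi II}\kappa-E_{III}\kappa .$$

Put $\omega(u)=(u+\tau)\log(1+u/\tau)$, so that $\omega(u)\ge u$ and $\omega''(u)=1/(u+\tau)$. Define

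$$W(y)=\frac\Lambda\tau\Bigl(Ey_i^2+R\,\bigl(E\omega(y_i)\bigr)^2\Bigr).$$

In each term of $U$ the third index ranges over $I$. An average of nonnegative numbers over $\Pi$ is at most $R$ times their average over $I$. So (11) bounds $|\nabla^2U[v,v]|$ by an absolute multiple of

$$\tau^{-1}\Bigl(\|v\|^2+R\,\bar y\,E\frac{v_i^2}{y_i+\tau}\Bigr),$$

whereas $\nabla^2W[v,v]$ is at least $2\Lambda$ times this expression. We fix the absolute constant $\Lambda$ so that

$$\nabla^2(U-W)[v,v]\le-\|v\|^2/\tau .\tag{12}$$

Next we fix a prime $R\asymp\tau^{-1}\log^2(1/\tau)$ with

$$W(\mathbf 1_\Pi)=\frac{\Lambda(1+\omega(1)^2)}{\tau R}\le\frac14 .$$

Finally, put $\beta=c_0\tau^2/R^2$ with a small absolute rational $c_0>0$. With $B(y)=(4/5+\bar y/5)^3$ and $\Gamma=E_{\Pi\Pi\Pi}(\min-\kappa)\in[0,2\tau]$, define on $[0,1]^s$

$$F_0=B+\beta\,(W(\mathbf 1)-W),\qquad F_1=F_0+\beta H,\qquad F_2=F_1+\beta\,(\Gamma-\Gamma(\mathbf 1)).$$

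**Lemma 10.** *For small $c_0$ and $\tau$, and for every $n$, the following hold.*

1. *$F_0,F_1,F_2$ are distribution functions of probability measures $\mu_0,\mu_1,\mu_2$ on $[0,1]^s$, and $d_K(\mu_1,\mu_2)\le2\tau\beta$.*
2. *$F_2$ is log-concave.*
3. *There is a rational $p\in[1/2,2/3]$, independent of $n$ and $z$, such that $F_2(\mathbf 1_\Pi)\ge p$, while $F_0(x)\le p-\beta/5$ for all $x\ge0$ with $\bar x\le1/R+\beta/5$.*

*Proof.* Ad 1.: By a *density of order $d$* we mean a function of $(i_1,\dots,i_d,u_1,\dots,u_d)\in I^d\times[0,1]^d$, taken relative to the uniform law. It is transported to $[0,1]^s$ by the map $u_1e_{i_1}\vee\dots\vee u_de_{i_d}$, where the $e_i$ are the unit vectors. Apart from a positive atom at $0$, the function $F_0$ arises from the densities

$$\frac{48}{125}-\frac{2\beta\Lambda}\tau u_1,\qquad\frac{12}{125}-\frac{\beta\Lambda R}\tau\omega'(u_1)\omega'(u_2),\qquad\frac1{125}$$

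of orders $1,2,3$. The corrections are $O(\beta R^2)=O(\tau^2)$, so these densities are positive.

For $F_1$, add $\beta\phi_{i_1}\phi_{i_2}\phi_{i_3}\partial_{123}\kappa$ to the third density. For $F_2$, add $\beta(\phi_{i_1}\phi_{i_2}\phi_{i_3}-R^3\mathbf 1_{\Pi^3})\partial_{123}\kappa$ instead. Both additions are at least $-3\beta R^2\partial_{123}\kappa=-O(c_0)$, so the third density stays positive.

The function $F_2$ has two further terms. The term $-\beta\Gamma(\mathbf 1)$ changes the atom by $O(\beta\tau)$. The term $\beta E_{\Pi\Pi\Pi}\min$ is $\beta$ times the distribution function of $u\,(e_{i_1}\vee e_{i_2}\vee e_{i_3})$, with $u$ uniform in $[0,1]$ and the indices uniform in $\Pi$. All three functions equal $1$ at $\mathbf 1$. The distance estimate follows from $\Gamma\in[0,2\tau]$.

Ad 2.: We have $F_2=B+\beta V$, where $V$ is a constant plus $E_{\Pi\Pi\Pi}\min+U-W$. Both $|V|$ and the Lipschitz constant $L_V$ of $V$ for $\|\cdot\|$ are $O(R^2)$. In particular $1/2\le F_2\le\frac98B$ for small $\tau$.

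Restrict to a segment with direction $v$, $\|v\|=1$. There $V$ is piecewise smooth, its derivative jumps only downwards, and $V''\le-1/\tau$ by (12). From $BB''=\frac23B'^2$ we get $F_2B''\le\frac34B'^2$. Also $F_2'^2\ge\frac34B'^2-3\beta^2L_V^2$. Therefore

$$F_2F_2''-F_2'^2\le\beta\Bigl(3\beta L_V^2-\frac1{2\tau}\Bigr)\le0,$$

because $\beta L_V^2=O(\log^4(1/\tau))$. So $F_2$ is log-concave on the cube. The full distribution function equals $F_2(y\wedge\mathbf 1)$ on $\mathbb R^s_+$ and $0$ elsewhere, and it is log-concave by monotonicity.

Ad 3.: Put $p_0=(4/5+1/(5R))^3+\beta W(\mathbf 1)$, which tends to $64/125$ as $\tau\to0$. For small $\tau$ we have $H(\mathbf 1_\Pi)=(1-1/R)^3\kappa(1,1,1)\ge0.9$, and hence $F_2(\mathbf 1_\Pi)\ge p_0+\beta/2$. The slope of $B$ in $\bar y$ is at most $3/5$, and $W\ge0$. So $F_0(x)\le p_0+3\beta/25$ for the points $x$ in question. Any rational $p\in[p_0+\beta/3,\,p_0+\beta/2]$ will do. □

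*Proof of Theorem 4.* Given a small $\varepsilon$, choose $\tau$ with $3\tau\beta\le\varepsilon$ and $\tau\beta\asymp\varepsilon$. Since $\beta\asymp\tau^4/\log^4(1/\tau)$, we have $\beta\asymp(\varepsilon/\log(1/\varepsilon))^{4/5}$. It thus suffices to show that an algorithm with error at most $\beta/5$ contradicts (SLPN).

We first turn an equation into an index triple. Draw a uniform solution $(a_1,a_2,a_3)$ of $\sum_j\lambda_ja_j=c$, and put $i_j=(v_j,a_j)$. Up to $O(1/n)$ in total variation, we may treat the $v_j$ as independent. In the null case the triple is uniform on $I^3$. For a correct right-hand side, summation over the additive characters of $\mathbb F_R$ shows that its density, given $z$, is

$$R\;\mathbb P_\lambda\Bigl(\sum_j\lambda_j(a_j-z_{v_j})=0\Bigr)=1+\frac{\phi_{i_1}\phi_{i_2}\phi_{i_3}}{(R-1)^2}.$$

In the planted case the density is therefore $1+\phi_{i_1}\phi_{i_2}\phi_{i_3}/(2(R-1)^2)$.

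Now sample from $\mu_0$ using the densities in the proof of Lemma 10; this needs no knowledge of $z$. Whenever order $3$ and heights $u$ are drawn, take the index triple from a fresh equation with probability $250\beta(R-1)^2\partial_{123}\kappa(u)$, and uniformly otherwise. This probability is $O(c_0)$, so it is at most $1$. Given $z$, the procedure produces independent samples. Up to the $O(1/n)$ error, their law is $\mu_0$ in the null case and $\mu_1$ in the planted case.

The joint law of the order, the heights and the coin does not depend on $n$, and all densities are bounded independently of $n$. Rounding heights and probabilities to a fixed precision therefore changes the distribution function by at most $\tau\beta/3$. By (4), $N=O(s/(\tau\beta)^2)$ samples give an empirical measure $\nu$ within $\tau\beta$ of $\mu_0$ or $\mu_1$, respectively, with probability tending to $1$. For fixed $\varepsilon$, the number of equations used is linear in $n$.

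Run the algorithm on $(\nu,p)$ for its polynomial time bound. Answer "planted" if it returns $x\ge0$ with

$$\bar x\le1/R+\beta/5\qquad\text{and}\qquad F_\nu(x)\ge p-\beta/10 .$$

In the planted case, $d_K(\mu_2,\nu)\le3\tau\beta\le\varepsilon$ and $\varphi(\mu_2)\le1/R$ by Lemma 10. A successful run thus passes the test, which happens with probability at least $2/3-o(1)$. In the null case, with probability $1-o(1)$, every $x\ge0$ with $\bar x\le1/R+\beta/5$ has $F_\nu(x)\le p-\beta/5+\tau\beta$, so the test fails. This contradicts (SLPN). □
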